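# The cost of choosing the grid in quantile correlation-based variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quantile correlation statistic is Pearson's statistic for a table cut at sample quantiles. This paper asks what happens when the number of bins is chosen after seeing the data. We find the joint null behaviour of the statistics on different grids, which depends on greatest common divisors. Adding one bin per axis leaves a limiting correlation of only $4/9$, whereas doubling the bins leaves $1/2$. Under independence, the smallest nominal p-value over all square grids with at most $K$ bins per axis is $K^{-5/9+o_p(1)}$, and we obtain the limit law of the largest statistic. Once calibrated, selecting the best of many neighbouring grids is asymptotically at least as powerful as fusing them. A penalized search over all grids needs two thirds of the signal that a dyadic grid needs in the usual dyadic search. In screening $p$ predictors, selection matches fusion only when at least $p^{5/4+o(1)}$ grids are searched.

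**Keywords:** Quantile correlation; Data-driven partition; Fused statistic; Extreme values; Variable screening.

## 1 Introduction

Many model-free methods for high dimensional data begin by slicing the variables at sample quantiles. The manuscript *Quantile correlation-based variable selection*, referred to below as QCVS, tests and ranks predictors by the Pearson statistic of the resulting table. Following Cook and Zhang (2014), it also suggests adding the statistics of several grids; see Mai and Zou (2015) for a related filter. It leaves the data-driven choice of grid open. Behind that problem lies a more basic question: how significant can an irrelevant predictor be made to look by changing the number of bins?

The deterministic choice of bins has been studied by Mann and Wald (1942), Quine and Robinson (1985) and Morales *et al.* (2005), among others. Bogdan (1995) selects the bins by a Schwarz-type rule. Ingster (2000) and Kim *et al.* (2022) obtain adaptive rates by searching dyadic partitions, and Fan (1996) gives a Darling–Erdős law for nested series tests. Reshef *et al.* (2011) and Heller *et al.* (2016) search non-nested partitions. The latter recommend the smallest p-value over partition sizes, prove consistency, and calibrate by permutation. We know of no limit law for a search over all numbers of equiprobable bins.

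In this paper we show that the standardized statistic has two components. One carries $4/9$ of the variance and varies smoothly with the logarithm of the number of bins. The other carries $5/9$ and is nearly independent between any two grids whose sizes are not in a simple rational ratio. Averaging removes the second component, in the same way that overlapping cells improve the chi-square test (Hall, 1985). Maximizing also removes it, because its maximum is almost deterministic. This decomposition determines the null law of the search, its power and its screening threshold.

Section 2 defines the procedures and Section 3 states their properties. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodologies and main results

### 2.1 The statistic as a function of the grid

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a sample, and let $\mathbf D=(D_1,D_2)$ be a pair of integers, each at least 2. Let $T_{st}$ count the observations with $X$-rank in $(n(s-1)/D_1,\,ns/D_1]$ and $Y$-rank in $(n(t-1)/D_2,\,nt/D_2]$. With $\nu=n/(D_1D_2)$ and $d=(D_1-1)(D_2-1)$, define

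$$\tau_{\mathbf D}=\sum_{s,t}\frac{(T_{st}-\nu)^2}{\nu},\qquad \xi_{\mathbf D}=\frac{\tau_{\mathbf D}-d}{\sqrt{2d}},\qquad P_{\mathbf D}=S_d(\tau_{\mathbf D}),$$

where $S_d$ is the $\chi^2_d$ survival function. Thus $\tau_{\mathbf D}$ is the statistic of QCVS with equally spaced quantile levels. For $D_1=D_2=D$ we use the subscript $D$.

If the copula of $(X,Y)$ has density $1+h$, put $I_s=((s-1)/D,s/D]$ and define the signal on grid $D$ by

$$\mu_D=\frac{nD^2}{\sqrt2\,(D-1)}\sum_{s,t}\Big(\int_{I_s\times I_t}h\Big)^2 .$$

This is the standardized noncentrality of $\tau_D$. It is proportional to the sample size.

### 2.2 Searching over all grids

Write $b(x)=\frac13\sqrt{10\log x}$. We study the plain and the penalized search,

$$M_K=\max_{2\le D\le K}\xi_D,\qquad M_K^*=\max_{2\le D\le K}\{\xi_D-b(D)\}.$$

The maximizer in $M_K^*$ is the proposed data-driven number of bins.

### 2.3 Selecting or fusing neighbouring grids

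For a set $\mathcal W$ of $m$ grid sizes, the selected and the fused statistics are

$$M_{\mathcal W}=\max_{D\in\mathcal W}\xi_D-b(m),\qquad F_{\mathcal W}=\frac{\sum_{D\in\mathcal W}(D-1)\xi_D}{\sum_{D\in\mathcal W}(D-1)} .$$

Apart from rounding of the table margins, $F_{\mathcal W}$ is an increasing affine function of the fused utility (2.6) of QCVS.

**Remark 1.** All these statistics depend only on ranks. Exact critical values can therefore be simulated once and used for every predictor.

## 3 Theoretical properties

Limits are taken as $n\to\infty$, and the distribution may depend on $n$. We use the following conditions.

(C1) The observations are independent and identically distributed with continuous margins, $K\to\infty$ and $K\le\sqrt n$.

(C2) $\mathcal W\subset[H,K]$, where $K/H\to1$ and $m=|\mathcal W|\to\infty$.

(C3) The copula has density $1+h$ with $\|h\|_\infty\le n^{-1/3}$, and $K\le n^{1/7}$.

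(C4) There are $p\to\infty$ inactive predictors, each independent of $Y$, with $H\ge(\log p)^{11}$ and $\log m/\log p\to\theta\in[0,\infty]$. There is a fixed positive number of active predictors. Each satisfies (C3) and has $\mu_D=\{\zeta+o(1)\}\sqrt{2\log p}$ uniformly on $\mathcal W$, for a constant $\zeta$.

Condition (C1) keeps the expected cell counts at least one. Condition (C2) compares grids of the same resolution and puts no arithmetic restriction on them. Condition (C3) requires no smoothness. It covers the detection boundary, where $\|h\|_2$ is about $\sqrt{D/n}$. The signal requirement in (C4) holds for suitable multiples of any fixed bounded nonzero $h$ with zero margins.

For $D\le D'$ with $g=\gcd(D,D')$, define the symmetric function

$$\varrho(D,D')=\frac{D-1-(D^2-g^2)/(3D')}{\sqrt{(D-1)(D'-1)}}.$$

**THEOREM 1.** *Suppose (C1) holds and $X$ is independent of $Y$. Uniformly over grids with sides at most $\sqrt n$,*

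$$\operatorname{Cov}(\xi_{\mathbf D},\xi_{\mathbf D'})=\varrho(D_1,D_1')\,\varrho(D_2,D_2')+O(n^{-1/2}).$$

*Moreover, for $D\le D'$ and $u=\log(D'/D)$,*

$$\varrho(D,D')=\tfrac23r(u)+\tfrac13\kappa(D,D')+O(1/D),\tag{3.1}$$

*where*

$$r(u)=\tfrac32e^{-|u|/2}-\tfrac12e^{-3|u|/2},\qquad \kappa(D,D')=e^{-|u|/2}\frac{g^2}{DD'}$$

*are positive semidefinite kernels with unit diagonal.*

For example, the limiting correlation of $\tau_8$ is $7/18$ with $\tau_9$, but $7/15$ with $\tau_{16}$. Fusing the sizes $8,9,10$ used in QCVS reduces the null variance from 1 to about $0.60$. The factor $g^2/(DD')$ is familiar from work on Farey fractions (Franel, 1924).

Squaring (3.1) gives the Gaussian model

$$Z_D=\tfrac23\,G(\log D)+\tfrac{\sqrt5}{3}\,N_D .\tag{3.2}$$

Here $G$ and $N$ are independent centred Gaussian processes with covariances $r^2$ and $\frac45r\kappa+\frac15\kappa^2$, respectively.

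**THEOREM 2.** *Suppose (C1) holds and $X$ is independent of $Y$. For every real $x$,*

$$\Pr\Big\{M_K\le b(K)+\tfrac23\sqrt{\log\log K-\log\log\log K+2x}\Big\}\to\exp\Big(-\frac{\sqrt{3/5}}{\pi}e^{-x}\Big),\tag{3.3}$$

$$\Pr\Big\{M_K^*\le\tfrac23\sqrt{2\log\log K+2x}\Big\}\to\exp\Big(-\frac{\sqrt{3/2}}{2\pi}e^{-x}\Big).\tag{3.4}$$

The next corollary answers the question in the Introduction.

**COROLLARY 1.** *Under the conditions of Theorem 2,*

$$-\log\min_{D\le K}P_D=\tfrac59\log K+\tfrac{2\sqrt{10}}9\sqrt{\log K\,\log\log K}+O_p\big(\sqrt{\log K}\big).$$

*If the two sides are chosen separately, then $\min_{D_1,D_2\le K}P_{\mathbf D}=K^{-10/9+o_p(1)}$.*

At a fixed level, the Bonferroni correction is therefore too large by a factor $K^{4/9+o(1)}$ for square grids and $K^{8/9+o(1)}$ for rectangular grids.

We turn to power. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

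**THEOREM 3.** *Suppose (C1) and (C2) hold.*

*(a) Under independence, $F_{\mathcal W}$ converges in law to $N(0,4/9)$, and $M_{\mathcal W}-F_{\mathcal W}\to0$ in probability.*

*(b) Assume (C3), and let $\bar\mu$ be the average of the $\mu_D$ with the weights used in $F_{\mathcal W}$. For any deterministic choice of $D\in\mathcal W$,*

$$\Pr(\xi_D>z_\alpha)=\Phi(\mu_D-z_\alpha)+o(1),\qquad \Pr(F_{\mathcal W}>\tfrac23z_\alpha)=\Phi(\tfrac32\bar\mu-z_\alpha)+o(1).$$

*Furthermore, $\Pr(F_{\mathcal W}>\frac23z_\alpha\ge M_{\mathcal W})\to0$.*

Thus the maximum over neighbouring grids is asymptotically normal. It rejects essentially whenever the fused test does, however the signal is spread over the grids. When the $\mu_D$ are equal, both tests have efficiency $3/2$ relative to a single grid.

The gain persists when the resolution is unknown. Put $\lambda_K=\sqrt{2\log\log K}$.

**COROLLARY 2.** *Suppose (C1) and (C3) hold, and fix $\epsilon>0$.*

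*(a) If $\mu_D\ge(\frac23+\epsilon)\lambda_K$ throughout an interval $[H,H+H/\log H]\subset[2,K]$ with $H\to\infty$, the level $\alpha$ test based on $M_K^*$ has power tending to one.*

*(b) The level $\alpha$ critical value of the dyadic search $\max_{2^j\le K}\xi_{2^j}$ is $\{1+o(1)\}\lambda_K$. If $D\to\infty$ and $\mu_D\le(1-\epsilon)\lambda_K$, then $\xi_D$ exceeds it with probability tending to zero.*

Finally, say that a utility *separates* if it ranks every active predictor above every inactive one.

**THEOREM 4.** *Suppose (C1), (C2) and (C4) hold. Set $\zeta^*=1$ for the utility $\xi_D$ with a deterministic $D\in\mathcal W$, and $\zeta^*=2/3$ for $F_{\mathcal W}$. For $M_{\mathcal W}$, set*

$$\zeta^*=\begin{cases}\sqrt{1+\theta}-\frac13\sqrt{5\theta},&\theta\le5/4,\\[2pt] 2/3,&\theta\ge5/4.\end{cases}$$

*If $\zeta>\zeta^*$, the utility separates with probability tending to one, whatever the dependence among the predictors. If $\zeta<\zeta^*$ and the inactive predictors and $Y$ are mutually independent, this probability tends to zero.*

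The threshold for selection decreases strictly from 1 to $2/3$ as $\theta$ goes from 0 to $5/4$. With many predictors and few grids, fusion saves a third of the sample, while selection saves nothing to first order. The transition has the same mechanism as in the generalized random energy model (Derrida, 1985). The exponent $10/9$ comes from a non-hierarchical version of that model (Bolthausen and Kistler, 2006).

## 4 Concluding remarks

The results suggest the penalized search for testing one predictor at an unknown resolution, and fusion for screening many predictors.

The limits in Theorem 2 involve iterated logarithms, so simulated critical values should be used in practice. No numerical study is reported here. The factor $2/3$ compares procedures at a common resolution and is not a minimax claim. We have not optimized the exponents in (C3) and (C4).

## Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line.

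Under independence, the map $\pi$ from $X$-ranks to $Y$-ranks is a uniform permutation. For a transposition $\sigma$, write $\Delta_\sigma f(\pi)=f(\pi\sigma)-f(\pi)$, and put

$$\mathcal Lf=\frac1{2(n-1)}\sum_\sigma\Delta_\sigma f,\qquad \Gamma(f,f')=\frac1{4(n-1)}\sum_\sigma\Delta_\sigma f\,\Delta_\sigma f',\qquad\Gamma(f)=\Gamma(f,f).$$

Then $E\Gamma(f,f')=-E(f'\mathcal Lf)$.

**LEMMA 1.** *Under independence, each grid with sides at most $\sqrt n$ has a statistic $W_{\mathbf D}$ such that $\mathcal LW_{\mathbf D}=-W_{\mathbf D}$ and, deterministically,*

$$\xi_{\mathbf D}=W_{\mathbf D}+O(d^{-1/2}),\qquad \xi_{\mathbf D}-E\xi_{\mathbf D}=W_{\mathbf D}+O(n^{-1/2}).$$

*Moreover, $EW_{\mathbf D}W_{\mathbf D'}=\varrho(D_1,D_1')\varrho(D_2,D_2')+O(n^{-1/2})$.*

*Proof.* For $i\ne j$, let $A^D_{ij}$ indicate that ranks $i$ and $j$ share one of the $D$ bins. All matrices have zero diagonal. The row sums $\omega_i$ of $A^D$ differ by at most one, and their mean is $\bar\omega^D=n/D-1+O(D/n)$. Apply the U-centring of Székely and Rizzo (2014):

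$$A^D_{ij}=\frac{\bar\omega^D}{n-1}+(\alpha^D_i+\alpha^D_j)+a^D_{ij},\qquad\alpha_i^D=\frac{\omega_i-\bar\omega^D}{n-2}.$$

The matrix $a^D$ has zero row sums. The three parts lie in mutually orthogonal, permutation-invariant spaces. Hence

$$\sum_{s,t}T_{st}^2=n+\frac{n}{n-1}\bar\omega^{D_1}\bar\omega^{D_2}+U_1+U_2,\tag{A.1}$$

where

$$U_1=2(n-2)\sum_i\alpha^{D_1}_i\alpha^{D_2}_{\pi(i)},\qquad U_2=\sum_{i\ne j}a^{D_1}_{ij}a^{D_2}_{\pi(i)\pi(j)}.$$

Both have mean zero, and $|U_1|\le4$. Since $\tau_{\mathbf D}=\nu^{-1}\sum T_{st}^2-n$, we obtain $\tau_{\mathbf D}=d+U_2/\nu+O(1)$. Taking $W_{\mathbf D}=U_2/(\nu\sqrt{2d})$ gives both approximations.

Zero row sums give $\sum_\sigma(a_{\sigma(i)\sigma(j)}-a_{ij})=-2(n-1)a_{ij}$, so $\mathcal LW_{\mathbf D}=-W_{\mathbf D}$. They also show that the sums of $a_{ij}a'_{kl}$ over pairs $(i,j),(k,l)$ sharing two, one and no indices are $2$, $-4$ and $2$ times $\langle a,a'\rangle=\sum a_{ij}a'_{ij}$. Averaging over $\pi$ within these three classes yields

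$$EU_2U_2'=\frac{2}{n(n-3)}\langle a^{D_1},a^{D_1'}\rangle\langle a^{D_2},a^{D_2'}\rangle.\tag{A.2}$$

Let $D\le D'$, and let $I_s,I'_t$ be the intervals of the two grids. Each nonempty intersection contains $n|I_s\cap I_t'|+O(1)$ of the points $i/n$, and there are at most $D+D'$ such intersections. Therefore

$$\langle a^D,a^{D'}\rangle=n^2\Big(\sum_{s,t}|I_s\cap I_t'|^2-\frac1{DD'}\Big)+O(n).$$

Each $I'_t$ is cut by at most one point $s/D$. The proportions are $f_s$ and $1-f_s$, where $f_s$ is the fractional part of $sD'/D$. For $s=1,\dots,D$, each value $jg/D$ with $0\le j<D/g$ occurs $g$ times. Thus $\sum_s2f_s(1-f_s)=(D^2-g^2)/(3D)$, and

$$DD'\sum_{s,t}|I_s\cap I'_t|^2=D-\frac{D^2-g^2}{3D'}.$$

Substitution in (A.2) completes the proof. □

**LEMMA 2.** *For any function $f$ of a uniform permutation and $q\ge2$, we have $\|f-Ef\|_q\le Cq\|\Gamma(f)^{1/2}\|_q$.*

*Proof.* This is the argument of Aida and Stroock (1994). The operator $-\sum_\sigma\Delta_\sigma$ has spectral gap $n$ (Diaconis and Shahshahani, 1981), so $\operatorname{Var}f\le2E\Gamma(f)$. Suppose $Ef=0$. The mean value theorem and symmetry give $E\Gamma(|f|^{q/2})\le\frac12q^2E\{|f|^{q-2}\Gamma(f)\}$. By Hölder's inequality,

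$$\|f\|_q^2\le\|f\|_{q/2}^2+q^2\|\Gamma(f)\|_{q/2}.$$

Iterate until the exponent is at most 2. □

We record some bounds for use with Lemma 2. Put $V_{st}=(T_{st}-\nu)/\sqrt\nu$. The count $T_{st}$ is hypergeometric with mean $\nu+O(1)$, and $\nu\ge1$. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963), so $\Pr(|V_{st}|>x)\le Ce^{-cx}$. If $R=1+\max|V_{st}|$, with the maximum over tables having $J$ cells in all, then

$$\Pr(R>C\log J+x)\le Ce^{-cx}.\tag{A.3}$$

A transposition $\sigma$ changes a table by a matrix $B_\sigma$, which is either zero or has two entries $1$ and two entries $-1$. To change a given cell, $\sigma$ must move a point of that cell, or exchange a point of its row with a point of its column. Hence

$$\#\{\sigma:(B_\sigma)_{st}\ne0\}\le Cn\nu R.\tag{A.4}$$

By (A.1), $\Delta_\sigma U_2=2\sqrt\nu\langle B_\sigma,V\rangle+\|B_\sigma\|^2-\Delta_\sigma U_1$. Consequently

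$$|\Delta_\sigma W_{\mathbf D}|\le CR/\sqrt n.\tag{A.5}$$

Thus $\Gamma(W_{\mathbf D})\le CR^2$, and Lemma 2 gives

$$\|\xi_{\mathbf D}\|_q\le Cq\{q+\log(D_1D_2)\}.\tag{A.6}$$

**LEMMA 3.** *Let $p\ge1$ predictors and $Y$ be mutually independent. Consider a set of grids with sides at most $K\le\sqrt n$ and $D_1D_2\ge H^2$, where $H\ge L^{10}$ and $L=\log(pK)$. Let $\xi^k$ be the vector of statistics for predictor $k$. Let $Z^1,\dots,Z^p$ be independent centred Gaussian vectors whose covariances are within $O(1/H)$ of those of $\xi^k$. Define*

$$\Psi(w)=\max_{k\le p}\max_j\{c_j+\ell_j(w^k)\},$$

*where the $c_j$ are constants and there are at most $K^2$ linear forms $\ell_j$, each with coefficients of absolute sum at most 2. Then the Lévy distance between the laws of $\Psi(\xi)$ and $\Psi(Z)$ is $O(H^{-1/10})$.*

*Proof.* We combine the smoothing of Chernozhukov *et al.* (2013) with exchangeable pairs, as in Fang and Koike (2021), and a second-order bound in the spirit of Chatterjee (2009). We may assume that $H$ is large and, by Lemma 1, replace $\xi$ by $W$. Let $R$ refer to all the tables involved, and put $f_{kj}=\ell_j(W^k)$. Operators applied to $f_{kj}$ act on the $k$th permutation.

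For disjoint transpositions, $\Delta_{\sigma'}\Delta_\sigma U_2=2\langle B_\sigma,B_{\sigma'}\rangle$. By (A.4), the sum of $|\Delta_{\sigma'}\Delta_\sigma f_{kj}|$ over all $\sigma$ disjoint from $\sigma'$ is at most $CnR/H$. At most $2n$ transpositions meet $\sigma'$. Also (A.5) remains valid at $\pi\sigma'$, since $R$ changes by at most one. As $H\le\sqrt n$,

$$|\Delta_{\sigma'}\Gamma(f_{kj},f_{kj'})|\le\frac Cn\Big(\frac{nR}{H}\cdot\frac R{\sqrt n}+R^2\Big)\le\frac{CR^2}{H\sqrt n}.$$

Hence $\Gamma\{\Gamma(f_{kj},f_{kj'})\}^{1/2}\le CR^2/H$. By Lemma 1, $E\Gamma(f_{kj},f_{kj'})=Ef_{kj}f_{kj'}$. Put $z_{kj}=\ell_j(Z^k)$. Lemma 2 with $q$ of order $L$, together with (A.3), gives

$$E\max_{k,j,j'}|\Gamma(f_{kj},f_{kj'})-Ez_{kj}z_{kj'}|\le CL^3/H.\tag{A.7}$$

Let $\delta=H^{-1/10}$ and $\beta=2L/\delta$. The function $\Psi_\beta(y)=\beta^{-1}\log\sum_{k,j}e^{\beta(c_j+y_{kj})}$ is within $\delta$ of $\max_{k,j}(c_j+y_{kj})$. Put $\phi=\psi\{(\Psi_\beta-x)/\delta\}$, where $\psi$ is a fixed smooth function rising from 0 to 1 on $[0,1]$.

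The second derivatives of $\phi$ have absolute sum at most $C\beta^2$. The third derivatives within block $k$ have absolute sum at most $C\beta^3w_k(y)$, where $w_k=\sum_j\partial_{kj}\Psi_\beta$. These weights sum to one and satisfy $w_k(y+v)\le e^{2\beta\|v\|_\infty}w_k(y)$.

Differentiate $E\phi(\sqrt t f+\sqrt{1-t}\,z)$ in $t$, with $z$ independent of $f$. Use Gaussian integration by parts for $z$. For $f$, use $E(f_{kj}\partial_{kj}\phi)=E\Gamma(f_{kj},\partial_{kj}\phi)$ and expand $\Delta_\sigma\partial_{kj}\phi$ to first order. The leading terms are compared by (A.7), and the remainder is bounded by (A.5). This gives

$$|E\phi(f)-E\phi(z)|\le\frac{C\beta^2L^3}{H}+\frac{C\beta^3}{\sqrt n}E\big(R^3e^{C\beta R/\sqrt n}\big).$$

Since $\beta L/\sqrt n\le2H^{-7/10}$, (A.3) bounds the right side by $C\beta^3L^3/H\le C\delta$, uniformly in $x$. □

**LEMMA 4.** *Let $N_1,\dots,N_m$ be jointly Gaussian standard normal variables. Suppose that for each $i$ and $x\ge1$, at most $x^2$ indices $j$ have $EN_iN_j\ge1/x$. With $l=\log m$,*

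$$\Pr\big(|\max_iN_i-\sqrt{2l}|>l^{-1/3}\big)\le C\exp(-l^{1/6}).$$

*The hypothesis holds for any set of coordinates of independent copies of $N$ in (3.2).*

*Proof.* The upper deviation follows from the union bound. For the lower one, choose greedily $m'\ge m/l^4$ coordinates with pairwise covariances below $l^{-2}$. By Slepian's inequality, their maximum stochastically dominates

$$l^{-1}\eta_0+(1-l^{-2})^{1/2}\max_{1\le i\le m'}\eta_i,$$

where the $\eta_i$ are independent standard normal variables. Except with probability $Ce^{-l/2}$, we have $|\eta_0|\le\sqrt l$ and $\max\eta_i\ge(2l-12\log l)^{1/2}$. This proves the bound.

Finally, if $D/D'=i/j$ in lowest terms, then $EN_DN_{D'}\le\kappa(D,D')\le1/(ij)$. At most $x^2$ pairs have $ij\le x$. □

**LEMMA 5.** *For $G$ in (3.2) and $y\ge0$, we have $\Pr(\sup_{[0,s]}G>y)\le(1+s)e^{-y^2/2}$. Suppose $y,s\to\infty$ with $(2\pi)^{-1}\sqrt{3/2}\,se^{-y^2/2}\to\lambda\in(0,\infty)$. Then, for finitely many disjoint bounded intervals $J_i$ and real numbers $t_i$,*

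$$\Pr\Big(\sup_{sJ_i}G\le y+t_i/y\ \text{ for all }i\Big)\to\exp\Big(-\lambda\sum_i|J_i|e^{-t_i}\Big).$$

These statements are Rice's bound and the Poisson limit for upcrossings of several levels (Leadbetter *et al.*, 1983, Chapters 7–9). They apply because $r(u)^2=1-\frac34u^2+o(u^2)$ at zero and $r(u)^2\log u\to0$ at infinity. The same expansion shows that $G$ has absolutely continuous paths with $EG'(u)^2=3/2$.

**LEMMA 6.** *Assume (C1) and (C3), and let $H\to\infty$. There is a coupling with statistics $\xi^0_D$ computed under independence such that, with probability tending to one,*

$$|\xi_D-\xi_D^0-\mu_D|\le CH^{-1/8}(1+\sqrt{\mu_D})\qquad\text{for all }H\le D\le K.$$

*Proof.* Transform the margins to be uniform, and couple each observation maximally with a uniform point of the square. Let $\mathbb P_n$ and $\mathbb P_n^0$ be the two empirical measures. For a rectangle $Q$, the difference of the two indicators has second moment at most $n^{-1/3}|Q|$.

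Apply Bernstein's inequality to rectangles with corners in $n^{-1}\mathbb Z^2$, and then round. With probability tending to one, every axis-parallel rectangle satisfies

$$\big|\mathbb P^0_n(Q)-|Q|\big|\le C\sqrt{|Q|/n}\,\log n+Cn^{-1}\log^2n,\tag{A.8}$$

$$\Big|\mathbb P_n(Q)-\mathbb P_n^0(Q)-\int_Qh\Big|\le C\varepsilon\sqrt{|Q|}+Cn^{-1}\log^2n,\tag{A.9}$$

where $\varepsilon=n^{-2/3}\log n$. In particular, all sample quantiles are within $O(n^{-1/2}\log n)$ of their population values.

The integral of $h$ over any full strip is zero. By (A.9), the strip between corresponding quantiles of the two samples therefore has $\mathbb P_n^0$-mass $O(\varepsilon)$. By (A.8), it has width $O(\varepsilon)$.

Let $\hat Q$, $\hat Q^0$ and $Q$ be corresponding cells for the two samples and the population. The first two differ by boundedly many rectangles of area $O(\varepsilon/D)$. The integrals of $h$ over $\hat Q$ and $Q$ also differ by $O(\varepsilon/D)$. Thus (A.8) and (A.9) give

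$$\mathbb P_n(\hat Q)=\mathbb P_n^0(\hat Q^0)+\int_Qh+O(\varepsilon/D).$$

With $v_{st}=\sqrt nD\int_{I_s\times I_t}h$, it follows that

$$\|V-V^0-v\|\le CD\sqrt n\,\varepsilon\le CD^{-1/8}.$$

By (A.4), $\Gamma(\langle V^0,v\rangle)\le CR\|v\|^2$, where $R$ refers to this single null table. Also $|E\langle V^0,v\rangle|\le C\|v\|$. Lemma 2 with $q=12$ gives

$$\Pr(|\langle V^0,v\rangle|>D^{1/4}\|v\|)\le CD^{-2}.$$

By Lemma 1 and Chebyshev's inequality, $\Pr(\|V^0\|>2D)\le CD^{-2}$. These bounds sum to $O(1/H)$ over $D\ge H$. Now expand $\tau_D=\|V\|^2$ and use $\|v\|^2=\sqrt2(D-1)\mu_D$. □

**Proof of Theorem 1.** The covariance formula follows from Lemma 1. For $D\le D'$,

$$\varrho(D,D')=\sqrt{D/D'}\,\Big(1-\frac{D}{3D'}+\frac{g^2}{3DD'}\Big)+O(1/D),$$

which is (3.1). The Fourier transform of $r$ is $3/\{(t^2+\frac14)(t^2+\frac94)\}>0$. Also $g^2/(DD')=\prod_q q^{-|v_q(D)-v_q(D')|}$, where $v_q$ is the exponent of the prime $q$. Thus $\kappa$ is a product of positive semidefinite kernels. □

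**Proof of Theorem 2.** Write $\Lambda=\log K$. We first discard the grids with $D<e^{\sqrt\Lambda}$. Apply Lemma 3 to the block $[e^j,e^{j+1})$, Lemma 5 to $G$, and the union bound to $N$. For large $j$ and $y\ge0$,

$$\Pr\Big[\max_{e^j\le D<e^{j+1}}\{\xi_D-b(D)\}>\tfrac23y+2\Big]\le2e^{-y^2/2}+e^{1-\sqrt{2j}}+Ce^{-j/10}.$$

Take $y=0.8\lambda_K$, so that $e^{-y^2/2}=\Lambda^{-0.64}$, and sum over $j_0\le j\le\sqrt\Lambda$. The finitely many statistics with $D<e^{j_0}$ are tight, and $j_0$ is arbitrary. Hence, with probability tending to one,

$$\max_{D<e^{\sqrt\Lambda}}\{\xi_D-b(D)\}\le0.6\lambda_K.$$

These grids therefore affect neither (3.3) nor (3.4).

On the remaining grids, Lemma 3 replaces $\xi$ by $Z$ with Lévy error $O(e^{-\sqrt\Lambda/10})$. Divide $[\sqrt\Lambda,\Lambda]$ into $\lceil\Lambda^3\rceil$ equal intervals. An interval containing $u$ contains $\exp\{u+O(\log\Lambda)\}$ of the points $\log D$. By Lemma 4, with probability tending to one, the maximum of $N$ on every such interval is $\sqrt{2u}+O(\Lambda^{-1/6})$. By the Cauchy–Schwarz inequality, the squared oscillations of $G$ on these intervals have expected sum $O(1/\Lambda)$. Thus, for $\iota\in\{0,1\}$,

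$$\max_{e^{\sqrt\Lambda}\le D\le K}\{Z_D-\iota b(D)\}=\sup_{\sqrt\Lambda\le u\le\Lambda}\{\tfrac23G(u)+(1-\iota)b(e^u)\}+O_p(\Lambda^{-1/6}).$$

Both errors are negligible on the scale $1/\lambda_K$. For $\iota=1$, Lemma 5 with $s=\Lambda-\sqrt\Lambda$ and $y^2=2\log\Lambda+2x$ proves (3.4).

For $\iota=0$, put $y^2=\log\Lambda-\log\log\Lambda+2x$. After reversing time, we need the probability that

$$G(v)\le y+\varphi(v)\quad\text{for }0\le v\le\Lambda-\sqrt\Lambda,\qquad\varphi(v)=\sqrt{5/2}\,\big(\sqrt\Lambda-\sqrt{\Lambda-v}\big).$$

Take $s=\sqrt{8\Lambda/5}/y$. Then $y\varphi(st)\ge t$, and $y\varphi(st)\to t$ uniformly on bounded sets. Moreover,

$$\frac{\sqrt{3/2}}{2\pi}se^{-y^2/2}\to\lambda=\frac{\sqrt{3/5}}{\pi}e^{-x}.$$

Fix an integer $A$, and bound the boundary on $[0,As]$ above and below by step functions. By Lemma 5, the probability of no crossing there tends to $\exp(-\lambda\int_0^Ae^{-t}dt)$. The probability of a later crossing is at most

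$$\sum_{i\ge A}(1+s)e^{-(y+i/y)^2/2}\le Ce^{-A}.$$

Letting $A\to\infty$ proves (3.3). □

**Proof of Corollary 1.** For $x\ge0$ and $d\ge1$,

$$\frac{x^2}2-\frac{Cx^3}{\sqrt d}\le-\log S_d(d+x\sqrt{2d})\le\frac{x^2}2+C(1+x).\tag{A.10}$$

The first inequality is Chernoff's bound. For the second, the $\chi^2_d$ density at $d+y$, $y\ge0$, is at least $cd^{-1/2}\exp\{-y^2/(4d)-y/d\}$. Integrate this over $x\le y/\sqrt{2d}\le x+1$.

With probability tending to one, $M_K$ is attained at some $D\ge e^{\sqrt\Lambda}$. Hence $-\log\min P_D=M_K^2/2+O_p(\sqrt\Lambda)$, and (3.3) gives the first assertion.

For rectangular grids, put $H=\Lambda^{10}$ and consider three classes.

1. For $D_1D_2\le H^2$, (A.6) with $q$ of order $\log\Lambda$ bounds the maximum by $O_p(\log^2\Lambda)$.
2. At most $2HK$ other grids have a side below $H$. Lemma 3, with the exact covariance, and the union bound give a maximum of at most $\{1+o_p(1)\}\sqrt{2\Lambda}$.
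3. If both sides are at least $H$, use Lemma 3 with covariance $(\frac23r+\frac13\kappa)^{\otimes2}$. This field is the sum of a continuous stationary field in $(\log D_1,\log D_2)$, with covariance $\frac49r\otimes r$, and a field of variance $5/9$. The first has supremum $O_p(\sqrt{\log\Lambda})$, by Gaussian concentration on unit squares. The union bound for the second gives a total of at most $b(K^2)+o_p(\sqrt\Lambda)$.

For a matching lower bound, choose greedily $m=K^{1-o(1)}$ integers in $[K-K/\Lambda,K]$ with pairwise $\kappa<1/\Lambda$. On pairs of these integers, the covariance in class 3 is uniformly within $o(1)$ of that of

$$\tfrac23\eta+\tfrac{\sqrt2}3(\eta'_{D_1}+\eta''_{D_2})+\tfrac13\eta_{D_1D_2},$$

where all variables are independent standard normal. Add independent noise of variance $o(1)$ to either field and apply the Sudakov–Fernique inequality. This shows that the expected maxima differ by $o(\sqrt\Lambda)$. Both maxima have variance at most one.

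In the displayed field, keep the $\lceil m^{1/5}\rceil$ largest $\eta'$ and the same number of largest $\eta''$. Then take the largest $\eta_{D_1D_2}$ in the resulting submatrix. The value obtained is at least

$$\Big\{\tfrac{2\sqrt2}3\sqrt{4/5}+\tfrac13\sqrt{2/5}-o_p(1)\Big\}\sqrt{2\log m}=\{1-o_p(1)\}\,b(K^2).$$

Since $b(K^2)^2=20\Lambda/9>2\Lambda$, the overall maximum is $\{1+o_p(1)\}b(K^2)$ and lies in class 3 with probability tending to one. Now apply (A.10). □

**Proof of Theorem 3.** The oscillation of $G$ on $[\log H,\log K]$ is $o_p(1)$. The weights in $F_{\mathcal W}$ are $\{1+o(1)\}/m$. For every $x\ge1$, the weighted average of $N$ therefore has variance at most $1/x+Cx^2/m$, so it is $o_p(1)$. The weighted average of $Z$ is thus $\bar Z=\frac23G(\log K)+o_p(1)$.

Let $\mathcal W'\subset\mathcal W$ be deterministic, of size $m'\to\infty$. Lemma 4 gives $\max_{\mathcal W'}(Z_D-\bar Z)=b(m')+o_p(1)$. Lemma 3 transfers both conclusions to the statistics under independence. In particular,

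$$\max_{D\in\mathcal W'}\xi_D^0=F^0_{\mathcal W}+b(m')+o_p(1).\tag{A.11}$$

This proves (a).

Each $\xi_D^0$ is asymptotically standard normal by Lemma 3. By Lemma 6 and Jensen's inequality, $F_{\mathcal W}=F^0_{\mathcal W}+\bar\mu+o_p(1+\sqrt{\bar\mu})$, and the same holds for a single grid. The two power formulas follow.

For the last assertion we may pass to subsequences. If $\max_{\mathcal W}\mu_D\ge\log m$, the grid with the largest signal shows that $M_{\mathcal W}\to\infty$ in probability.

Otherwise, fix $\epsilon>0$ and let $\mathcal W'=\{D\in\mathcal W:\mu_D\ge\bar\mu-\epsilon\}$. Since $0\le\mu_D\le\log m$, eventually $m'\ge\epsilon m/(2\log m)$, and so $b(m')=b(m)+o(1)$. The error in Lemma 6 is now uniformly $o(1)$. By (A.11),

$$M_{\mathcal W}\ge F_{\mathcal W}-\epsilon-o_p(1).$$

Because $F_{\mathcal W}-\bar\mu$ is asymptotically normal, the probability in question is at most $C\epsilon+o(1)$. □

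**Proof of Corollary 2.** The interval in (a) contains $m\sim H/\log H$ integers, and $b(D)=b(m)+o(1)$ on it. Apply Theorem 3(a) and Lemma 6 to this interval. They give $M_K^*\ge\{\frac23+\epsilon-o_p(1)\}\lambda_K$. By (3.4), the critical value is $\{\frac23+o(1)\}\lambda_K$.

For (b), note that $EZ_{2^i}Z_{2^j}=2^{-|i-j|}$. Lemmas 3 and 4, applied to the dyadic sizes in $[\sqrt K,K]$, show that the null maximum is at least $\lambda_K-o_p(1)$. For large $j$, Lemma 3 applied to one grid gives

$$\Pr(\xi^0_{2^j}>\lambda_K+2)\le1-\Phi(\lambda_K+1)+C2^{-j/10}.$$

Summing over $j\ge j_0$ with $2^j\le K$, and letting $j_0\to\infty$, gives the matching upper bound. The last assertion follows from Lemma 6. □

**Proof of Theorem 4.** Put $a=\sqrt{2\log p}$. By Theorem 3(a) and Lemma 6, each utility of each active predictor is $\{\zeta+o_p(1)\}a$. It suffices to show that, under mutual independence, the largest inactive utility is $\{\zeta^*+o_p(1)\}a$. This proves the negative assertion. It also forces a single inactive utility to exceed $(\zeta^*+\epsilon)a$ with probability $o(1/p)$. The union bound then gives the positive assertion under any dependence.

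By Lemma 3, we may work with $p$ independent copies of (3.2). A single $Z_D$ has variance 1, and $\bar Z$ has variance $4/9+o(1)$. This settles the first two utilities.

For the third, Gaussian concentration shows that the largest oscillation of the $p$ copies of $G$ on $[\log H,\log K]$ is $o_p(a)$. We may therefore study

$$\max_{k\le p}\max_{D\in\mathcal W}\big(\tfrac23\eta_k+\tfrac{\sqrt5}3N^k_D\big)-b(m),\tag{A.12}$$

where the $\eta_k$ are independent standard normal variables, independent of the $N^k$.

*Upper bound.* For $\theta\le5/4$, the union bound shows that (A.12) is at most $\sqrt{2\log(pm)}-b(m)+o_p(a)=\{\zeta^*+o_p(1)\}a$.

For $\theta>5/4$, put $l=\sqrt{2\log m}$ and $A_k=\max_DN_D^k-l$. Since $Ee^{lA_k}\le me^{-l^2/2}=1$, Jensen's inequality gives $Ee^{tA_k}\le1$ for $0\le t\le l$. Eventually $\sqrt5a/2\le l$, so

$$E\exp\{a(\eta_k+\tfrac{\sqrt5}2A_k)\}\le e^{a^2/2}.$$

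Markov's inequality and the union bound show that (A.12) is at most $\{\frac23+o_p(1)\}a$.

*Lower bound.* For $\theta\ge5/4$, choose the largest $\eta_k$ and then the largest $N_D^k$. By Lemma 4, this gives $\{\frac23+o_p(1)\}a$.

For $\theta<5/4$, put $s=(5-4\theta)/9>0$ and keep the $\lceil p^s\rceil$ largest $\eta_k$. They all exceed $\{\sqrt{1-s}-o_p(1)\}a$. By Lemma 4, applied conditionally on the $\eta_k$, the largest of their coordinates $N_D^k$ is $\{\sqrt{s+\theta}+o_p(1)\}a$. Finally,

$$\tfrac23\sqrt{1-s}+\tfrac{\sqrt5}3\sqrt{s+\theta}=\sqrt{1+\theta},\qquad b(m)=\{\tfrac13\sqrt{5\theta}+o(1)\}a.$$

This matches the upper bound. □
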